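# Order-Optimal Deviation Bounds for Discrete-Time Stochastic Systems with a Matrix of Lipschitz Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a discrete-time nonlinear system with additive, temporally independent sub-Gaussian noise can move from its noise-free trajectory. When only a Euclidean Lipschitz constant is given, linear systems are known to be the worst case up to constants. Interval and network methods supply different information: a nonnegative matrix of Lipschitz gains between blocks of the state. In this setting, nonlinear systems can be worse than every linear one by an unbounded factor. We determine the worst-case deviation of each block at each time, up to universal constants, for all time-varying gains, block sizes and noise levels, and every failure probability at most $1/4$. The answer is given by a deterministic recursion that runs $O(\log\log T)$ damped Lyapunov equations over a horizon $T$. The proof reduces the problem to a Gaussian linear system reflected at zero, and determines the order of its mean for arbitrary nonnegative weights. The result gives product-shaped enlargements of deterministic reachable sets that are order-optimal in the worst case when the failure probability is also at most the reciprocal of the number of blocks.

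## 1 Introduction

A probabilistic reachable set contains the state of a noisy system with a prescribed probability. A convenient way to build one is to compute a reachable set of the noise-free system and enlarge it. The quality of the result depends on how well one can bound the *stochastic deviation*, the difference between a noisy trajectory and its noise-free counterpart.

Existing methods fall into three groups. Stochastic contraction theory bounds the second moment of the deviation [5, 6]. Order-based methods propagate confidence intervals through a mixed-monotone system [7], or compare the system with a simpler process [8]. Exponential-moment methods give sharp dependence on the confidence level. In this last group, Liu, Jafarpour and Chen [1] prove that with probability $1-\delta$ the deviation is at most a constant times
$$\sqrt{\Psi_t\,(n+\log(1/\delta))}.\tag{1}$$
Here $n$ is the state dimension and $\Psi_{t+1}=L_t^2\Psi_t+\sigma_t^2$, with $L_t$ a Euclidean Lipschitz constant and $\sigma_t^2$ the variance proxy of the noise. Linear systems attain this order. Related results cover continuous time [2], whole trajectories [3] and time-varying metrics [4].

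Interval reachability is one of the applications in [1]. An interval computation typically bounds each entry of the Jacobian, but (1) compresses these bounds into one number. It therefore cannot see that a state which averages its neighbors also averages their noise. This suggests a question. *What is the worst-case deviation when the whole matrix of gains is kept, and do linear systems still attain it?*

In this paper we answer the question up to universal constants. For additive sub-Gaussian noise that is independent in time, and for $\delta\le1/4$, the worst-case radius of block $i$ at time $t$ has order
$$m_{t,i}+\rho_{t,i}+\tau_{t,i}\sqrt{\log(1/\delta)}$$
(Theorem 2). The term $\tau$ is the standard deviation of the linear system given by the gains. The term $\rho$ accounts for block dimensions and vanishes for scalar blocks. The term $m$ measures the drift that a nonlinearity creates by rectifying noise, and it can exceed $\tau$ by an unbounded factor. All three come from deterministic recursions. For an averaging network of $n\ge T$ scalar states and fixed $\delta$, the radius at time $T$ has order $\sqrt{\log T}$. In the same example, (1) gives $\sqrt{nT}$ and linear systems give a constant.

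The main step (Theorem 1) concerns the reflected system $h_{t+1}=(A_th_t+\text{Gaussian noise})^+$. For translation-invariant averaging on $\mathbb Z^d$, this is the serial harness with a wall of Ferrari, Fontes, Niederhauser and Vachkovskaia [9]. Their bounds on its mean match in order for $d\ge3$ and differ by $\sqrt{\log t}$ for $d=1,2$. We obtain the order for every finite nonnegative system, with no symmetry or stationarity. The mean is the expected supremum of a Gaussian process. General deterministic algorithms approximate such suprema in time polynomial in the size of the index set [10, 11], but here that size can be exponential.

Section 2 formulates the problem. Section 3 gives an elementary bound and explains its limitations. Section 4 proves the main results, and Section 5 applies them to reachable sets. Section 6 gives examples and Section 7 concludes. Lemmas are proved in the Appendix.

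**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $d(\cdot,\cdot)$ for Euclidean distance, $\oplus$ for the Minkowski sum, and $\mathcal B^k(r)$ for the centered ball of radius $r$ in $\mathbb R^k$. Inequalities, maxima, positive parts and the product $\odot$ act entrywise on vectors. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Problem Statement and Preliminaries

Consider a stochastic system and its associated deterministic system,
$$X_{t+1}=f(X_t,u_t,t)+w_t,\qquad x_{t+1}=f(x_t,u_t,t),\qquad X_0=x_0\in\mathbb R^n,\tag{2}$$
driven by the same deterministic input. Split the state into $N$ blocks of sizes $n_1,\dots,n_N$. For $x\in\mathbb R^n$, let $|x|\in\mathbb R^N$ be the vector of Euclidean norms of its blocks.

**Assumption 1.** There are entrywise nonnegative $N\times N$ matrices $A_t$ such that
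$$|f(x,u,t)-f(y,u,t)|\le A_t|x-y|\quad\text{for all }x,y,u,t.$$

**Assumption 2.** The vectors $w_0,w_1,\dots$ are independent, and there are numbers $\sigma_{t,i}>0$ such that
$$\mathbb E\,e^{\langle\ell,w_t\rangle}\le\exp\Big(\tfrac12\sum_{i=1}^N\sigma_{t,i}^2\|\ell_i\|^2\Big)\quad\text{for all }\ell\in\mathbb R^n.$$

The blocks of $w_t$ need not be independent. The case $N=1$ is the setting of [1]. For scalar blocks and continuously differentiable $f$, Assumption 1 says that $|\partial f_i/\partial x_k|\le A_{t,ik}$. We call a system *admissible* if it satisfies both assumptions.

### 2.1 Worst-Case Deviation

Put $v_t=X_t-x_t$ and $\beta_t=f(X_t,u_t,t)-f(x_t,u_t,t)$, so that
$$v_{t+1}=\beta_t+w_t,\qquad|\beta_t|\le A_t|v_t|.\tag{3}$$

**Definition 2.1.** The *worst-case radius* $r^*_{t,i}(\delta)$ is the least $r$ such that $\mathbb P(\|v_{t,i}\|>r)\le\delta$ for every admissible system, initial state and input.

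**Problem 1.** Determine $r^*_{t,i}(\delta)$ up to universal constants from the gains, noise levels and block sizes.

Two quantities are natural candidates. Starting from zero, define
$$\Sigma_{t+1}=A_t\Sigma_tA_t^\top+\operatorname{diag}(\sigma_t)^2,\qquad\tau_{t,i}=\sqrt{\Sigma_{t,ii}},\tag{4}$$
$$\rho_{t+1,i}=\sqrt{(A_t\rho_t)_i^2+(n_i-1)\sigma_{t,i}^2}.\tag{5}$$

### 2.2 Probabilistic Tools

We use three known results. In each, $g$ is a standard Gaussian vector.

**Fact A** (Gaussian concentration [12]). If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$ and $\mathbb Ee^{\lambda F(g)}\le e^{\lambda\mathbb EF(g)+\lambda^2L^2/2}$ for all $\lambda$.

**Fact B** (Sub-Gaussian comparison [13, Theorem 1.1]). There is a universal $c_0$ with the following property. If $\mathbb Ee^{\langle\ell,\xi\rangle}\le e^{\|\ell\|^2/2}$ for all $\ell$, then $\mathbb EF(\xi)\le\mathbb EF(c_0g)$ for every convex $F$.

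**Fact C** (Majorizing measure theorem [14]). Every nonempty finite subset $\mathcal Z$ of a Euclidean space has subsets $F_j$, $j\ge0$, with $1\le\#F_j\le2^{2^j}$ and
$$\max_{z\in\mathcal Z}\sum_{j\ge0}2^{j/2}d(z,F_j)\le C\,\mathbb E\max_{z\in\mathcal Z}\langle z,g\rangle.$$

## 3 An Elementary Bound and Its Limitations

In this section all blocks are scalar.

### 3.1 Lifting the Linear System

As in [9], we raise a linear process high enough that it never meets zero. Define $\bar\tau_0=0$ and $\bar\tau_{t+1}=\max(A_t\bar\tau_t,\tau_{t+1})$.

**Proposition 1.** Consider an admissible system with scalar blocks. Let $\delta\in(0,1)$ and $\lambda=\sqrt{2\log(3nT/\delta)}$. With probability at least $1-\delta$,
$$|X_t-x_t|\le\lambda(\bar\tau_t+\tau_t)\quad\text{for all }t\le T.$$

*Proof.* Set $y_0=0$ and
$$a_t=A_ty_t+\lambda\bar\tau_{t+1},\qquad y_{t+1}=A_ty_t+\theta_t\odot w_t.$$
Here $\theta_{t,i}=\beta_{t,i}/a_{t,i}$ if $a_{t,i}>0$ and $|\beta_{t,i}|\le a_{t,i}$, and $\theta_{t,i}=0$ otherwise. These multipliers lie in $[-1,1]$ and depend only on earlier noise. By successive conditioning, each of $y_{t+1,i}$ and $(A_ty_t)_i\pm w_{t,i}$ is sub-Gaussian with variance proxy $\tau_{t+1,i}^2$. A union bound over $3nT$ one-sided events shows that, with probability at least $1-\delta$,
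$$y_{t+1}\le\lambda\tau_{t+1},\qquad|w_t|\le a_t\qquad(0\le t<T).$$

On this event we prove $|v_t|\le y_t+\lambda\bar\tau_t$ by induction. The hypothesis and (3) give $|\beta_t|\le a_t$, so $\beta_t=\theta_t\odot a_t$. For $|\theta|\le1$ and $|w|\le a$, the inequalities $(1\pm\theta)(a\pm w)\ge0$ give $|\theta a+w|\le a+\theta w$. Hence $|v_{t+1}|\le a_t+\theta_t\odot w_t=y_{t+1}+\lambda\bar\tau_{t+1}$. ∎

### 3.2 Limitations

Every admissible linear system has radius at most $\tau_{t,i}\sqrt{2\log(2/\delta)}$, because its matrices are dominated entrywise by the $A_t$. Proposition 1 exceeds this in two ways: it replaces $\tau$ by $\bar\tau$, and it adds a logarithm.

At a single time, the logarithm is sometimes wasteful. For $n=1$, $A_t=\sigma_t=1$ and fixed $\delta$, the proposition gives $\sqrt{T\log T}$, while (1) gives $\sqrt T$. It cannot simply be removed, however. Section 6.2 has a system with $\bar\tau_{T,i}\le\sqrt2$ and worst-case radius of order $\sqrt{\log T}$. A tight bound must detect how many nearly independent opportunities the nonlinearity has had to rectify the noise, and at which amplitudes.

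## 4 Order-Optimal Bound on Stochastic Deviation

We return to blocks of arbitrary size.

### 4.1 Motivation: A Reflected Linear System

For arrays $\xi=(\xi_{t,i})$ and $\eta=(\eta_{t,i})$ with $\xi_{t,i}\in\mathbb R$ and $\eta_{t,i}\in\mathbb R^{n_i-1}$, define three sequences in $\mathbb R^N$, all starting from zero:
$$z_{t+1}=A_tz_t+\sigma_t\odot\xi_t,\qquad h_{t+1}=(A_th_t+\sigma_t\odot\xi_t)^+,$$
$$p_{t+1,i}=\sqrt{(A_tp_t)_i^2+\sigma_{t,i}^2\|\eta_{t,i}\|^2}.$$
Let $g,g'$ be independent standard Gaussian arrays of the same shapes as $\xi,\eta$, and put
$$H_{t,i}=\mathbb E\,h_{t,i}(g).$$

**Lemma 4.1.** The functions $h_{t,i}(\xi)$ and $p_{t,i}(\eta)$ are nonnegative, convex, positively homogeneous and $\tau_{t,i}$-Lipschitz. Moreover, $\mathbb Ep_{t,i}(g')\le\rho_{t,i}$.

**Proposition 2.** For all $t\ge1$, all $i$ and all $\delta\in(0,1/4]$,
$$r^*_{t,i}(\delta)\asymp H_{t,i}+\rho_{t,i}+\tau_{t,i}\sqrt{\log(1/\delta)}.$$

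*Proof. Upper bound.* Choose an orthogonal matrix $Q_{t,i}$, measurably in $\beta_{t,i}$, with $Q_{t,i}\beta_{t,i}=\|\beta_{t,i}\|e_1$. Define $\xi,\eta$ by $Q_{t,i}w_{t,i}=\sigma_{t,i}(\xi_{t,i},\eta_{t,i})$. The matrices depend only on earlier noise. By successive conditioning, the array $(\xi,\eta)$ up to any fixed time satisfies the hypothesis of Fact B.

We claim that, for every realization,
$$|v_t|\le G_t:=2h_t(\xi)+h_t(-\xi)+p_t(\eta).\tag{6}$$
Assume this at time $t$ and fix $i$. Put $a=(A_th_t(\xi))_i$, $a'=(A_th_t(-\xi))_i$ and $\omega=\sigma_{t,i}\xi_{t,i}$. By (3), we can write $\|\beta_{t,i}\|=b+b'$ with $0\le b\le2a+a'$ and $0\le b'\le(A_tp_t)_i$. Then
$$\|v_{t+1,i}\|=\|(b+b'+\omega,\ \sigma_{t,i}\eta_{t,i})\|\le|b+\omega|+p_{t+1,i}.$$
The number $2(a+\omega)^++(a'-\omega)^+$ is at least $2a+a'+\omega\ge b+\omega$. It is also at least $-\omega\ge-(b+\omega)$. This proves (6) at time $t+1$.

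By Lemma 4.1, $G_{t,i}$ is convex, positively homogeneous and $4\tau_{t,i}$-Lipschitz, with Gaussian mean at most $3H_{t,i}+\rho_{t,i}$. Apply Fact B to $e^{\lambda G_{t,i}}$ for $\lambda>0$, followed by Fact A and Chernoff's inequality. This gives
$$r^*_{t,i}(\delta)\le c_0\big(3H_{t,i}+\rho_{t,i}+4\tau_{t,i}\sqrt{2\log(1/\delta)}\big).$$

*Lower bound.* Consider the admissible system
$$f_i(x,u,t)=(A_t|x|)_i\,e_1,\qquad w_{t,i}=\sigma_{t,i}(g_{t,i},g'_{t,i}),\qquad x_0=0.\tag{7}$$
Its noise-free trajectory is zero, and $R_t=|X_t|$ satisfies
$$R_{t+1,i}=\big\|\big((A_tR_t)_i+\sigma_{t,i}g_{t,i},\ \sigma_{t,i}g'_{t,i}\big)\big\|.$$
Induction gives $R_t\ge h_t(g)\ge z_t(g)$. Jensen's inequality and $\mathbb E\|g'_{t,i}\|\ge\sqrt{2(n_i-1)/\pi}$ give
$$(\mathbb ER_{t+1,i})^2\ge(A_t\mathbb ER_t)_i^2+\tfrac2\pi(n_i-1)\sigma_{t,i}^2,$$
so $\mathbb ER_t\ge\sqrt{2/\pi}\,\rho_t$. As in the proof of Lemma 4.1, $R_{t,i}$ is $\tau_{t,i}$-Lipschitz in $(g,g')$.

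Write $r=r^*_{t,i}(\delta)$. Since $z_{t,i}(g)$ is Gaussian with variance $\tau_{t,i}^2$ and $\delta\le1/4$, we have $r\ge c\tau_{t,i}\sqrt{\log(1/\delta)}$. Fact A and Chebyshev's inequality give $\mathbb ER_{t,i}\le r+2\tau_{t,i}\le Cr$. Hence $H_{t,i}+\rho_{t,i}\le Cr$. ∎

It remains to compute $H$.

### 4.2 Damped Lyapunov Recursions

We run several copies of (4), each forgetting the past at a different rate. The rates are set by the growth of the quantity being computed. Put $\nu_0=0$ and $\nu_j=2^{2^j}$ for $j\ge1$, with the convention $0^0=1$.

**Definition 4.1.** Given a horizon $T$, let $J$ be the least $j\ge1$ with $\nu_j\ge T$. Start from $m_0=0$ and $\Sigma_0^{(j)}=0$ for $0\le j\le J$. For $t=0,\dots,T-1$, perform three steps.

1. *Predict.* For each $j$, set $\hat\Sigma^{(j)}=A_t\Sigma_t^{(j)}A_t^\top+\operatorname{diag}(\sigma_t)^2$.
2. *Raise.* For each $i$, put $a_i=(A_tm_t)_i$. Let $m_{t+1,i}$ be the least positive $m\ge a_i$ such that
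$$\sum_{j=0}^J2^{j/2}\Big(\frac{a_i}{m}\Big)^{\nu_j}\sqrt{\hat\Sigma^{(j)}_{ii}}\le m.\tag{8}$$
3. *Damp.* Put $q_{t+1,i}=a_i/m_{t+1,i}$ and $D=\operatorname{diag}(q_{t+1})$. For each $j$, set $\Sigma_{t+1}^{(j)}=D^{\nu_j}\hat\Sigma^{(j)}D^{\nu_j}$.

The copy $j=0$ is (4). The left side of (8) is continuous and nonincreasing in $m$, and is at least $\tau_{t+1,i}>0$. Thus $m_{t+1,i}$ is well defined, and equality holds in (8) whenever $q_{t+1,i}<1$. Each time step requires $J+1=O(\log\log T)$ Lyapunov updates and at most $N$ monotone scalar equations.

**Theorem 1.** For all nonnegative matrices $A_t$, all positive noise levels, all $1\le t\le T$ and all $i$,
$$H_{t,i}\asymp m_{t,i}.$$

### 4.3 Theoretical Analysis

The proof normalizes the gains by $m$ to obtain a Markov chain running backward in time. This is a Doob transform. The reflected system is then the value of an optimal stopping problem for that chain.

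Call $s=(t,i)$, with $1\le t\le T$, a *site*. From $(t,i)$ with $t\ge2$, the chain moves to $(t-1,k)$ with probability
$$A_{t-1,ik}\,m_{t-1,k}/m_{t,i}.$$
These probabilities sum to $q(s)=q_{t,i}$, and $q(s)=0$ when $t=1$. With probability $\kappa(s)=1-q(s)$, the chain moves to an absorbing state $\partial$. Set $q(\partial)=1$ and $\kappa(\partial)=0$, and let $P$ be the transition operator.

Regard $g$ as a vector indexed by sites, with $g_{t-1,i}$ at site $(t,i)$. In this space put $b(t,i)=(\sigma_{t-1,i}/m_{t,i})\,e_{(t,i)}$. Define vector-valued functions of the site, vanishing at $\partial$, by
$$\hat Z^{(j)}=PZ^{(j)}+b,\qquad Z^{(j)}=q^{\nu_j}\hat Z^{(j)},\qquad Z=Z^{(0)}.\tag{9}$$
Induction on $t$ gives three properties:

- $\langle Z(s),g\rangle=z_s(g)/m_s$.
- $0\le Z^{(j)}\le\hat Z^{(j)}\le Z$ entrywise.
- $\Sigma_t^{(j)}$ is the Gram matrix of the vectors $m_{t,i}Z^{(j)}(t,i)$.

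Therefore (8) becomes
$$\sum_{j=0}^J2^{j/2}\|Z^{(j)}(s)\|\le1,\quad\text{with equality if }\kappa(s)>0.\tag{10}$$
In particular, $\|Z(s)\|\le1$. For $j\ge1$, put $U^{(j)}=Z-Z^{(j)}$, which also has norm at most 1. From (9) and the geometric sum formula,
$$U^{(j)}-PU^{(j)}=(1-q^{\nu_j})\hat Z^{(j)},\qquad\nu_j\kappa q^{\nu_j}\le1-q^{\nu_j}\le\nu_j\kappa.\tag{11}$$

Fix a site $(t,i)$ and run the chain $Y_0=(t,i),Y_1,\dots,Y_t=\partial$ independently of $g$. Let $(\mathcal F_k)$ be its filtration, and put
$$Z_k=Z(Y_k),\qquad\kappa_k=\kappa(Y_k),\qquad K=\sum_k\kappa_k,$$
$$M=\max_{0\le k\le t}\langle-Z_k,g\rangle,\qquad W=\mathbb E[M\mid Y].$$
The chain is absorbed exactly once, so $\mathbb EK=1$ and $\mathbb E[\sum_{l\ge k}\kappa_l\mid\mathcal F_k]\le1$. Also $Z_t=0$, so $M\ge\langle-Z_k,g\rangle^+$ for every $k$. It follows that
$$\mathbb EK=1,\qquad\mathbb EK^2\le2,\qquad\max_k\|Z_k\|\le\sqrt{2\pi}\,W.\tag{12}$$

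**Lemma 4.2 (Optimal stopping).** For every $\theta>0$,
$$\theta\,\mathbb P(M\ge\theta)\le H_{t,i}/m_{t,i}\le\mathbb EW.$$

**Lemma 4.3 (Upper estimate).** $\mathbb EW^4\le C$.

**Lemma 4.4 (Lower estimate).** $\mathbb E[KW]\ge c$.

The last two lemmas use opposite sides of (11). The upper inequality shows that $U^{(j)}(Y_k)$ moves only a limited number of times, which gives a small net at each scale. The lower inequality shows that the residuals $Z^{(j)}(Y_k)$ are nearly orthogonal on average, so a much smaller net cannot capture them.

*Proof of Theorem 1.* Lemmas 4.2 and 4.3 give $H_{t,i}\le Cm_{t,i}$.

For the reverse inequality, Lemma 4.4, (12) and Cauchy–Schwarz give $\mathbb EW^2\ge c$. By Lemma 4.3 and the Paley–Zygmund inequality, there are universal $c_1,c_2>0$ with $\mathbb P(W\ge c_1)\ge c_2$.

Given $Y$, the variable $M$ is nonnegative with mean $W$. By Fact A and (12), its conditional variance is at most $2\pi W^2$. A second use of Paley–Zygmund gives
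$$\mathbb P(M\ge W/2\mid Y)\ge\frac1{4(1+2\pi)}.$$
Thus $\mathbb P(M\ge c_1/2)\ge c$. Lemma 4.2 with $\theta=c_1/2$ gives $H_{t,i}\ge cm_{t,i}$. ∎

### 4.4 Tightness of the Bound

We can now solve Problem 1. Put
$$r_{t,i}(\delta)=m_{t,i}+\rho_{t,i}+\tau_{t,i}\sqrt{\log(1/\delta)}.\tag{13}$$

**Theorem 2.** There are universal constants $c_*,C_*>0$ such that, for the class defined by Assumptions 1 and 2, all $1\le t\le T$, all $i$ and all $\delta\in(0,1/4]$,
$$c_*\,r_{t,i}(\delta)\le r^*_{t,i}(\delta)\le C_*\,r_{t,i}(\delta).$$
The single system (7) gives the lower bound for every such $t$, $i$ and $\delta$.

*Proof.* Combine Proposition 2 and its proof with Theorem 1. ∎

**Remark 4.1.** Tightness is over the admissible class. A particular system may do better, for example through sign cancellations that the gains do not record. The constants are not made explicit, so Proposition 1 is the bound to use when a numerical certificate for scalar blocks is needed.

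## 5 Probabilistic Reachable Set

Let $\mathcal R_t$ be the set reached at time $t$ by the deterministic system in (2), from an initial set $\mathcal X_0$ with inputs in $\mathcal U$. A *$\delta$-probabilistic reachable set* ($\delta$-PRS) contains $X_t$ with probability at least $1-\delta$ for each such initial state and input. We combine Theorem 2 with the separation strategy of [1, 2].

**Theorem 3.** Let $1\le t\le T$ and $\delta\in(0,1/4]$.

1. For every admissible system and every $\overline{\mathcal R}_t\supseteq\mathcal R_t$, the following set is a $\delta$-PRS:
$$\overline{\mathcal R}_t\oplus\prod_{i=1}^N\mathcal B^{n_i}\big(C_*r_{t,i}(\delta/N)\big).$$
2. Suppose also that $\delta\le1/N$. If $\mathcal R_t\oplus\prod_i\mathcal B^{n_i}(r_i)$ is a $\delta$-PRS for every admissible system and all $\mathcal X_0,\mathcal U$, then $r_i\ge c_*r_{t,i}(\delta/N)/\sqrt2$ for every $i$.

*Proof.* The first claim follows from $x_t\in\overline{\mathcal R}_t$, Theorem 2 and a union bound over the blocks. For the second, use (7) with $\mathcal X_0=\{0\}$. Then $\mathcal R_t=\{0\}$, so $r_i\ge c_*r_{t,i}(\delta)$. Finally, $\log(N/\delta)\le2\log(1/\delta)$. ∎

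### 5.1 Interval-Based Reachability

For scalar blocks, $\rho=0$ and the enlargement is a box. If an interval method returns $[\underline x_t,\overline x_t]\supseteq\mathcal R_t$, then moving both faces in coordinate $i$ outward by
$$C_*\big(m_{t,i}+\tau_{t,i}\sqrt{\log(n/\delta)}\big)$$
gives a $\delta$-PRS that is again an interval. No Euclidean Lipschitz constant is used.

The explicit widths $\lambda(\bar\tau_t+\tau_t)$ of Proposition 1 can be used instead. In that case Assumption 1 is needed only on the enlarged intervals, since the induction in its proof never leaves them.

## 6 Examples

### 6.1 A Single Block

Let $N=1$ and $A_t=L_t$. Then $\tau_t^2=\Psi_t$ and $\rho_t^2=(n-1)\Psi_t$. Unrolling the recursion shows that $h_t(g)$ is the maximum of the partial sums, including the empty one, of independent centered Gaussians of total variance $\Psi_t$. Doob's inequality gives $H_t\le2\sqrt{\Psi_t}$. Thus (13) has the order (1), and we recover the bound of [1] up to constants.

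### 6.2 An Averaging Network

Take scalar blocks, $A_t=\frac1n\mathbf 1\mathbf 1^\top$, $\sigma_{t,i}=1$ and $2\le T\le n$. By symmetry we omit the index $i$. We have $\tau_t^2=1+(t-1)/n$, so every $\hat\Sigma^{(j)}_{ii}$ lies in $[1,2]$. By (8),
$$1=m_1\le\dots\le m_T\le\sqrt2\sum_{j\le J}2^{j/2}\le C\sqrt{\log T}.$$

Since $q_2\cdots q_T=1/m_T$, some $t$ has $q_t\ge m_T^{-1/(T-1)}$. For $T\ge16$, take the largest $j$ with $\nu_j\le\sqrt T$. Then $q_t^{\nu_j}\ge c$, and (8) gives $m_T\ge c\,2^{j/2}\ge c\sqrt{\log T}$. For smaller $T$, use $m_T\ge1$. We obtain the following comparison for $\delta\le1/4$.

| Radius for one state at time $T$ | Order |
|---|---|
| Euclidean bound (1), with $L_t=1$ | $\sqrt{T(n+\log(1/\delta))}$ |
| Worst admissible system | $\sqrt{\log(T/\delta)}$ |
| Worst admissible linear system | $\sqrt{\log(1/\delta)}$ |

If each scalar state is replaced by a two-dimensional block, then $\rho_T=\sqrt T$. The radius becomes of order $\sqrt T+\sqrt{\log(1/\delta)}$, so block size can change the growth in time from logarithmic to polynomial.

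### 6.3 A Polynomial Gap in Two Steps

Keep the scalar averaging gains, but take $\sigma_{0,i}=1$ and $\sigma_{1,i}=n^{-1/2}$. Then $\tau_2=\sqrt{2/n}$, whereas $m_2\ge m_1=1$. At fixed $\delta$, the worst nonlinear radius exceeds every linear one by a factor of order at least $\sqrt n$. Rectified noise has a positive mean, which averaging does not remove.

## 7 Conclusions

For systems with a matrix of Lipschitz gains and additive, temporally independent sub-Gaussian noise, we determined the worst-case blockwise deviation up to universal constants for $\delta\le1/4$. The confidence term is that of a linear system. The remaining terms account for block dimension and for rectification of the noise, and the latter is computed by $O(\log\log T)$ coupled Lyapunov recursions. Finding good numerical constants and exploiting the signs of Jacobian entries are left open.

## Appendix A: Proof of Lemmas

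### A.1 Proof of Lemma 4.1

Nonnegativity, convexity and homogeneity follow by induction. Indeed, $A_t\ge0$, and each update is convex, positively homogeneous and nondecreasing in the nonnegative state.

Let $\Delta$ be the array with entries $|\xi_{t,i}-\xi'_{t,i}|$. By induction,
$$|h_{t,i}(\xi)-h_{t,i}(\xi')|\le z_{t,i}(\Delta)\le\tau_{t,i}\|\xi-\xi'\|,$$
because the linear form $z_{t,i}$ has norm $\tau_{t,i}$. The same argument applies to $p$, with $\Delta_{t,i}=\|\eta_{t,i}-\eta'_{t,i}\|$.

Finally, Minkowski's inequality gives
$$\mathbb Ep_{t+1,i}^2\le\Big(\sum_kA_{t,ik}(\mathbb Ep_{t,k}^2)^{1/2}\Big)^2+(n_i-1)\sigma_{t,i}^2.$$
Hence $\mathbb Ep_{t,i}(g')^2\le\rho_{t,i}^2$. ∎

### A.2 Proof of Lemma 4.2

Fix $g$, and put $y(s)=(h_s(g)-z_s(g))/m_s$ and $y(\partial)=0$. Subtracting the recursions for $h$ and $z$ gives
$$y=\max\big(Py,\ \langle-Z,g\rangle\big).$$
This is the Bellman equation of an optimal stopping problem. Therefore
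$$y(t,i)=\max_S\mathbb E[\langle-Z_S,g\rangle\mid g],$$
where $S\le t$ ranges over stopping times of the chain and may depend on $g$. Since $z$ is centered, $\mathbb Ey(t,i)=H_{t,i}/m_{t,i}$.

Every reward is at most $M$, which proves the upper bound. For the lower bound, use a threshold rule, as in prophet inequalities [15]. Stop at the first reward that is at least $\theta$. If there is none, stop at time $t$, where the reward is zero. ∎

### A.3 Proof of Lemma 4.3

*Nets.* We use the classical method of counting the jumps of a semimartingale (see [16]). Fix $1\le j\le J$ and write $U_k=U^{(j)}(Y_k)$. Put $S_0=0$. Let $S_{r+1}$ be the first $k\in(S_r,t]$ with $\|U_k-U_{S_r}\|>2^{-j}$, or $t$ if there is none. The set $E_j=\{U_{S_r}:r\ge0\}$ lies within $2^{-j}$ of every $U_k$, and
$$\#E_j\le2+4^j\sum_r\|U_{S_{r+1}}-U_{S_r}\|^2.$$

Expand each square as
$$\|U_{S_{r+1}}\|^2-\|U_{S_r}\|^2+2\langle U_{S_r},U_{S_r}-U_{S_{r+1}}\rangle.$$
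The first two terms telescope to a nonpositive number, since $U_t=0$. By optional stopping and (11),
$$\mathbb E\langle U_{S_r},U_{S_r}-U_{S_{r+1}}\rangle=\mathbb E\sum_{S_r\le k<S_{r+1}}\big\langle U_{S_r},(U^{(j)}-PU^{(j)})(Y_k)\big\rangle\le\nu_j\,\mathbb E\sum_{S_r\le k<S_{r+1}}\kappa_k.$$
Summing over $r$ and using $4^j\le\nu_j$ gives $\mathbb E\#E_j\le2+2\cdot4^j\nu_j\le3\nu_j^2$.

Put $E_0=\{0\}$ and $E_{J+1}=\{Z_0,\dots,Z_t\}$. The latter has at most $T+1\le3\nu_{J+1}^2$ elements. Thus
$$\Lambda=1+\sum_{j=1}^{J+1}\frac{\#E_j}{\nu_j^3}$$
satisfies $\mathbb E\Lambda\le2$, and $\#E_j\le\Lambda\nu_j^3$ for $j\ge1$.

*Chaining.* Condition on $Y$. For $0\le j\le J$, choose $\pi_j(k)\in E_j$ with
$$\|Z_k-\pi_j(k)\|\le\|Z^{(j)}(Y_k)\|+2^{-j},$$
and put $\pi_{J+1}(k)=Z_k$. Then $Z_k$ is the sum of the links $\pi_j(k)-\pi_{j-1}(k)$. By (10),
$$\sum_{j=1}^{J+1}2^{j/2}\|\pi_j(k)-\pi_{j-1}(k)\|\le(1+\sqrt2)\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le11.$$

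There are at most $\Lambda^2\nu_j^6$ distinct links at level $j$. For each such link $\ell$, the event $\langle-\ell,g\rangle>\gamma2^{j/2}\|\ell\|$ has probability at most $e^{-2^{j-1}\gamma^2}$. Hence, for $\gamma\ge5$,
$$\mathbb P(M>11\gamma\mid Y)\le\Lambda^2\sum_{j\ge1}\nu_j^6e^{-2^{j-1}\gamma^2}\le2\Lambda^2e^{-\gamma^2/2}.$$
Integration gives $W\le C\sqrt{\log(e\Lambda)}$. Therefore $\mathbb EW^4\le C\,\mathbb E\Lambda\le C$. ∎

### A.4 Proof of Lemma 4.4

Apply Fact C to $\{Z_0,\dots,Z_t\}$ for each of the finitely many paths. For $j\ge2$, let $V_j$ be the span of the resulting set $F_{j-1}$. Then
$$\dim V_j\le\sqrt{\nu_j},\qquad\max_k\sum_{j\ge2}2^{j/2}d(Z_k,V_j)\le CW.\tag{14}$$
These subspaces may depend on the entire path. We prove that, for $2\le j\le J$,
$$\mathbb E\sum_k\kappa_k\|Z^{(j)}(Y_k)\|\le3\,\mathbb E\sum_k\kappa_kd(Z_k,V_j)+5\nu_j^{-1/16}.\tag{15}$$
Fix $j$ and abbreviate $\nu=\nu_j$, $V=V_j$, $\zeta_k=Z^{(j)}(Y_k)$ and $\alpha_k=q(Y_k)^\nu$. Let $\Pi$ be the orthogonal projection onto $V$.

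*Step 1: the residual is an expected increment.* Define $\bar Z_t=0$ and $\bar Z_k=(1-\alpha_k)Z_k+\alpha_k\bar Z_{k+1}$. Then $\|\bar Z_k\|\le1$ and
$$Z_k-\bar Z_k=\alpha_k\big[(Z_k-Z_{k+1})+(Z_{k+1}-\bar Z_{k+1})\big].$$
Backward induction and (9) give
$$\mathbb E[Z_k-\bar Z_k\mid\mathcal F_k]=\zeta_k.\tag{16}$$

*Step 2: the part orthogonal to $V$.* We have $\bar Z_k=\sum_{l\ge k}\alpha_k\cdots\alpha_{l-1}(1-\alpha_l)Z_l$. By (11), $\kappa_k\alpha_k\le(1-\alpha_k)/\nu$, so telescoping gives
$$\sum_{k<l}\kappa_k\alpha_k\cdots\alpha_{l-1}\le1/\nu.$$
Since $d(\cdot,V)$ is a seminorm,
$$\sum_k\kappa_kd(\bar Z_k,V)\le\sum_l(1-\alpha_l)(\kappa_l+1/\nu)\,d(Z_l,V)\le2\sum_l\kappa_ld(Z_l,V).$$
Consequently, on every path,
$$\sum_k\kappa_kd(Z_k-\bar Z_k,V)\le3\sum_k\kappa_kd(Z_k,V).\tag{17}$$

*Step 3: the part in $V$.* By (11), $U^{(j)}-PU^{(j)}\ge\nu\kappa Z^{(j)}$ entrywise. Summing along the chain gives
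$$\mathbb E\Big[\sum_{l\ge k}\kappa_l\zeta_l\ \Big|\ \mathcal F_k\Big]\le\frac1\nu U^{(j)}(Y_k).$$
Put $B=\sum_k\kappa_k\zeta_k\zeta_k^\top$. The $\zeta_k$ are entrywise nonnegative with norm at most 1, so $0\le\langle\zeta_k,\zeta_l\rangle\le1$. The Frobenius norm of $B$ therefore satisfies
$$\mathbb E\|B\|_F^2\le2\,\mathbb E\sum_k\kappa_k\Big\langle\zeta_k,\sum_{l\ge k}\kappa_l\zeta_l\Big\rangle\le\frac2\nu\,\mathbb EK=\frac2\nu.$$
On every path, $\operatorname{tr}(\Pi B)\le\sqrt{\dim V}\,\|B\|_F\le\nu^{1/4}\|B\|_F$. By Cauchy–Schwarz,
$$\mathbb E\sum_k\kappa_k\|\Pi\zeta_k\|\le(\mathbb EK)^{1/2}\big(\mathbb E\operatorname{tr}(\Pi B)\big)^{1/2}\le2\nu^{-1/8}.\tag{18}$$

*Step 4: proof of (15).* Put $\varepsilon=\nu^{-1/16}$ and $\phi_k=\zeta_k/\max(\|\zeta_k\|,\varepsilon)$. This vector is $\mathcal F_k$-measurable, has norm at most 1, and satisfies $\|\zeta_k\|\le\varepsilon+\langle\phi_k,\zeta_k\rangle$. By (16),
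$$\mathbb E\sum_k\kappa_k\|\zeta_k\|\le\varepsilon+\mathbb E\sum_k\kappa_k\langle\phi_k,Z_k-\bar Z_k\rangle.$$
Splitting the inner product along $V^\perp$ and $V$ gives, on every path,
$$\langle\phi_k,Z_k-\bar Z_k\rangle\le d(Z_k-\bar Z_k,V)+2\|\Pi\zeta_k\|/\varepsilon.$$
Now (17) and (18) prove (15).

*Step 5: summing the scales.* Choose a universal $j_0\ge2$ with $5\sum_{j\ge j_0}2^{j/2}\nu_j^{-1/16}\le1/2$. For $j<j_0$, use $\|Z^{(j)}(Y_k)\|\le\|Z_k\|\le\sqrt{2\pi}\,W$. For $j\ge j_0$, use (15) and (14). The equality case of (10) then gives
$$1=\mathbb EK=\sum_{j=0}^J2^{j/2}\,\mathbb E\sum_k\kappa_k\|Z^{(j)}(Y_k)\|\le C\,\mathbb E[KW]+\frac12.$$
Hence $\mathbb E[KW]\ge c$. ∎
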